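# Regret Logarithmic in Price Variation: Efficient Algorithms and the Exact Cost of Market Variability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan and Kale gave a portfolio selection algorithm with regret $O((n/r^2)\log(Q+n))$, where $n$ is the number of assets, $Q$ is the quadratic variation of the returns, and $r$ is the smallest normalized return. They asked whether the dependence on $n$ and $r$ can be improved. We give two answers:

1. Efficient guarantee: a polynomial-time algorithm has regret at most $\frac{n+2}{2}\log\frac{6+4Q/n}{r^2}+O(n)$. A variant has regret logarithmic in $n$, at the cost of a cube-root dependence on $Q$.
2. Optimal guarantee: for small $r$, large $Q$ and long horizons, the minimax regret is $\frac{n-1}{2}\log Q+(n-1)\log\log\frac1r\pm O(n\log n)$. The dependence on $r$ is thus doubly logarithmic and cannot be removed.

The first answer comes from a theorem on general $\alpha$-exp-concave costs. It strengthens the main theorem of Hazan and Kale, and later gradual-variation bounds, by reducing the factor in front of the logarithm to $(n+2)/(2\alpha)$.

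## 1 Introduction

A universal portfolio earns nearly as much as the best constant rebalanced portfolio (CRP) on every sequence of returns. Its regret can be measured against the length of the sequence, or against how much the sequence fluctuates.

**Bounds in the horizon:** Over $T$ periods Cover's algorithm [Cov91] has regret $O(n\log T)$, and the minimax regret grows as $\frac{n-1}{2}\log T$ [OC98]. These bounds tolerate stocks that become worthless overnight, but do not improve in a calm market.

**Bounds in the variation:** Hazan and Kale [HK15] replaced $\log T$ by $\log Q$, at the price of a factor $1/r^2$. One day on which one stock loses 90% adds little to $Q$, yet multiplies their guarantee by about a hundred.

**The cost of a crash:** We show that a polynomial-time algorithm need only pay an additive $O(n\log(1/r))$ for such days, and that the optimal charge is $(n-1)\log\log(1/r)$. To see why some charge remains, suppose a stock trails its rival every day until, at an unknown time $t$, the rival crashes. The best CRP keeps a fraction of order $1/t$ in the trailing stock. An online investor cannot afford this at every $t$, because the harmonic series diverges.

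### 1.1 Techniques and Comparison to Earlier Work

Chiang et al. [CYL+12] extended the logarithmic bound to the *gradual* variation, which compares consecutive periods, for smooth exp-concave costs. Their analysis builds on the Online Newton Step [HAK07]. Its leading factor is therefore of order $n(1/\alpha+GD)$, for gradient bound $G$ and radius $D$, which for portfolios is polynomial in $1/r$. The same factor appears in the recent treatment of Yu and Zhao [YZ26].

Tsai, Lin and Li [TLL23] dispense with $r$. Their regret is $O((\sqrt{nV}+n)\log T)$ for a local-norm variation $V$. Putta and Agrawal [PA25] obtain $O(\min\{(n/r)\log T,\sqrt{nT\log T}\})$, and also study predicted returns. Jézéquel, Ostrovskii and Gaillard [JOG22] attain $O(n\log(T+n))$ efficiently, using a volumetric barrier.

Our main algorithms have two levels. Optimistic learners, as in [CYL+12, RS13], each handle a small neighborhood, and exponential weights [Cov91, HAK07] combine them. Such two-level schemes are familiar from nonparametric prediction [CL01, GG15]. We add two ideas.

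First, we weight each learner by a Moreau envelope of the cumulative cost, in place of its own past performance. The weights are then log-concave and can be sampled, as in [KV03]. With a flat prior, their initial mass is the Wills functional, whose role in universal coding was found by Mourtada [Mou23].

Second, we take neighborhoods on a logarithmic scale and move a little wealth to the predicted winner. This earns money in exactly those periods where a small prediction error can cause a large gradient error.

The lower bound applies Shtarkov's method [Sht87] to the waiting times between crashes.

### 1.2 The model and the results

**Portfolio management.** In period $t$ the investor picks $x_t$ in the simplex $\Delta_n$, where $n\ge2$. She then sees the returns $r_t$ and pays $f_t(x_t)=-\log(r_t\cdot x_t)$. Returns are scaled to be *admissible*: they lie in $[r,1]^n$ and have largest coordinate $1$. The number $r$ is the market variability parameter. Regret and quadratic variation are

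$$\text{Regret}=\sum_{t=1}^Tf_t(x_t)-\min_x\sum_{t=1}^Tf_t(x),\qquad Q=\min_\mu\sum_{t=1}^T\|r_t-\mu\|^2 .$$

**Online convex optimization.** More generally, $x_t$ lies in a compact convex set $K\subset\mathbb R^n$ on which $\|x\|\le D$. The costs are differentiable, and $e^{-\alpha f_t}$ is concave on $K$.

Before round $t$ the learner has a convex differentiable *prediction* $h_t$. Afterwards she learns $f_t$ and an *error* $\varepsilon_t\le B$, where $B$ is known. The meaning of the error is that for every $x\in K$,

$$\nabla f_t(x)=\theta w\quad\text{for some }\theta\in[0,1]\text{ and some }w\text{ with }\|w-\nabla h_t(x)\|\le\varepsilon_t. \tag{1}$$

For example, take $h_t=f_{t-1}$ and $\varepsilon_t=\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. Then $\sum_t\varepsilon_t^2$ is the gradual variation. The factor $\theta$ allows a prediction to overshoot at no cost. It plays the role of the sign argument in [HK15].

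**Main theorem.**

**Theorem 1.** *There is an algorithm with*

$$\text{Regret}\le\frac{n+2}{2\alpha}\log\Big(1+\frac{\alpha^2D^2}{n}\Big(B^2+\sum_t\varepsilon_t^2\Big)\Big)+\frac n\alpha .$$

The algorithm needs no smoothness bound, and no knowledge of $T$ or of the total error. Section 5.1 gives a randomized polynomial-time implementation.

Hazan and Kale consider $f_t(x)=g(v_t\cdot x)$ with $\|v_t\|\le R$, where $g'\in[0,a]$ throughout or $g'\in[-a,0]$ throughout. Let $Q$ be the quadratic variation of the $v_t$. Assuming $g''\ge b$, their main theorem bounds the regret by

$$O\big((a^2n/b)\log(1+bQ+bR^2)+aRD\log(1+Q/R^2)+D^2\big). \tag{2}$$

In this setting take $h_t(x)=\pm a\,v_{t-1}\cdot x$, with the sign of $g'$ and $v_0=0$. Then (1) holds with $w=\pm av_t$, $\varepsilon_t=a\|v_t-v_{t-1}\|$ and $B=2aR$. Also $\sum_{t\ge2}\|v_t-v_{t-1}\|^2\le4Q$. For portfolios, $\alpha=D=1$, $a=1/r$ and $R=\sqrt n$. This gives:

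**Corollary 2.** *In the setting of Hazan and Kale, with $g''\ge b$ weakened to $g''\ge\alpha(g')^2$,*

$$\text{Regret}\le\frac{n+2}{2\alpha}\log\Big(1+\frac{\alpha^2a^2D^2(5R^2+4Q)}{n}\Big)+\frac n\alpha .$$

*For portfolio selection,* $\text{Regret}\le\frac{n+2}2\log\frac{6+4Q/n}{r^2}+n$.

The value $\alpha=b/a^2$ is always allowed, and already recovers (2) without its middle term (see the remark in Section 2.2). The best $\alpha$ can be far larger: for portfolios it is $1$, while $b/a^2=r^2$.

The method can also replace the dimension by the Gaussian width $\mathrm w(K)=\mathbf E\max_{x\in K}\xi\cdot x$, where $\xi\sim\mathcal N(0,I)$.

**Theorem 3.** *Given a bound $V\ge\sum_t\varepsilon_t^2$, there is an algorithm with regret at most $\frac32(\mathrm w(K)^2V/\alpha)^{1/3}$. For portfolios with a known bound $Q$ on the variation, the regret is at most $\log n+3(Q\log n/r^2)^{1/3}$.*

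**The minimax regret.** Now let the investor receive an arbitrary admissible prediction $m_t$ of $r_t$, with the promise that $\sum_t\|r_t-m_t\|_\infty^2\le E$. We allow $r=0$. Write $\mathcal R$ for the minimax regret when $n,E,r,T$ are known, and put

$$\rho=\max\{r,1/(T+1)\},\qquad\Lambda=\log(e/\rho).$$

**Theorem 4.** *With absolute implied constants,*

$$\mathcal R=\begin{cases}\frac{n-1}{2}\log\frac En+(n-1)\log\Lambda\pm O(n)&\text{if }E\ge n,\\[3pt] \Theta\big(E\log\frac{2n\Lambda}{E}\big)&\text{if }1\le E\le n.\end{cases}$$

*The upper bounds hold for all $r$ and $T$. The lower bounds hold when $r\le n^{-2}$ and $T\ge\max\{n^{12},16E^4\}$, even if every $m_t$ is the all-ones vector $\mathbf 1$.*

With $m_t=r_{t-1}$ we may take $E=1+4Q$. Conversely, the sequences in the lower bound have $Q\le nE$. So for $Q\ge n^2$, under the same conditions on $r$ and $T$ (with $E=Q/n$), the minimax regret over markets of quadratic variation at most $Q$ is

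$$\tfrac{n-1}{2}\log Q+(n-1)\log\Lambda\pm O(n\log n).$$

In particular, no regret bound can depend on $n$ and $Q$ alone.

## 2 Bounding the Regret by the Prediction Error

### 2.1 Preliminaries

Let $L_t=\sum_{s\le t}f_s$. For $\lambda>0$, $z\in\mathbb R^n$ and a prior measure $\nu$ on $\mathbb R^n$, define

$$\Phi_t^\lambda(z)=\min_{x\in K}\Big\{\alpha L_t(x)+\frac\lambda2\|x-z\|^2\Big\},\qquad Z_t^\lambda=\int e^{-\Phi^\lambda_t(z)}\,d\nu(z).$$

The function $\Phi_t^\lambda$ is a Moreau envelope, so it is convex with a $\lambda$-Lipschitz gradient. It is nondecreasing in $\lambda$.

For Theorem 3 we need the following inequality of McMullen, in its Gaussian form [Vit96]. For every compact convex set $A$,

$$\mathbf E\exp\max_{x\in A}\big(\xi\cdot x-\tfrac12\|x\|^2\big)\le e^{\mathrm w(A)}. \tag{3}$$

### 2.2 The algorithm and its analysis

**Algorithm Envelope-FTL.** The parameters are $\nu$ and a nondecreasing sequence $\lambda_t>0$. In round $t$, define

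$$x_t(z)=\arg\min_{x\in K}\Big\{\alpha L_{t-1}(x)+\alpha h_t(x)+\frac{\lambda_t}2\|x-z\|^2\Big\}.$$

Play $x_t=\mathbf E_{z\sim\pi_t}\,x_t(z)$, where $d\pi_t\propto\exp(-\Phi_{t-1}^{\lambda_t})\,d\nu$.

*Proof.* **[Theorem 1]** We use monotonicity in $\lambda$, then Lemma 5 below, then Jensen's inequality for the concave function $e^{-\alpha f_t}$:

$$Z_t^{\lambda_{t+1}}\le Z_t^{\lambda_t}\le Z_{t-1}^{\lambda_t}\,e^{\alpha^2\varepsilon_t^2/(2\lambda_t)}\,\mathbf E_{\pi_t}e^{-\alpha f_t(x_t(z))}\le Z_{t-1}^{\lambda_t}\,e^{\alpha^2\varepsilon_t^2/(2\lambda_t)}\,e^{-\alpha f_t(x_t)}.$$

Let $u$ minimize $L_T$ and write $\lambda=\lambda_{T+1}$. Then $\Phi_T^\lambda(z)\le\alpha L_T(u)+\frac\lambda2\|u-z\|^2$. Multiplying over $t$ gives

$$\alpha\cdot\text{Regret}\le\log Z_0^{\lambda_1}-\log\int e^{-\lambda\|u-z\|^2/2}\,d\nu(z)+\sum_t\frac{\alpha^2\varepsilon_t^2}{2\lambda_t}. \tag{4}$$

Choose $\nu=\mathcal N(0,\frac{D^2}nI)$ and $\lambda_t=n/D^2+\alpha^2(B^2+\sum_{s<t}\varepsilon_s^2)$. Then $\kappa=\lambda D^2/n\ge1$ is the argument of the logarithm in the theorem.

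The first term of (4) is at most $0$. The second is a Gaussian integral, and equals

$$\frac n2\log(1+\kappa)+\frac{\lambda\|u\|^2}{2(1+\kappa)}\le\frac n2\log(2\kappa)+\frac n2\le\frac n2\log\kappa+n .$$

For the third, $y_t=\alpha^2\varepsilon_t^2/\lambda_t$ lies in $[0,1]$, so $y_t/2\le\log(1+y_t)=\log(\lambda_{t+1}/\lambda_t)$. The sum is therefore at most $\log\kappa$. □

**Lemma 5.** *For every $z$, with $\lambda=\lambda_t$,*

$$\Phi_t^\lambda(z)\ge\Phi_{t-1}^\lambda(z)+\alpha f_t(x_t(z))-\frac{\alpha^2\varepsilon_t^2}{2\lambda}.$$

*Proof.* Let $F(x)=\alpha L_{t-1}(x)+\frac\lambda2\|x-z\|^2$ and $y=x_t(z)$. Write $\nabla f_t(y)=\theta w$ as in (1). Optimality of $y$ gives $(\nabla F(y)+\alpha\nabla h_t(y))\cdot(x-y)\ge0$ for all $x\in K$. By strong convexity,

$$F(x)+\alpha w\cdot(x-y)\ge F(y)-\alpha\varepsilon_t\|x-y\|+\frac\lambda2\|x-y\|^2\ge\min_KF-\frac{\alpha^2\varepsilon_t^2}{2\lambda}.$$

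Add $\theta$ times this inequality to $1-\theta$ times the inequality $F(x)\ge\min_KF$. Then use $\theta w\cdot(x-y)\le f_t(x)-f_t(y)$ and minimize over $x$. □

*Proof.* **[Theorem 3]** Let $\nu$ be Lebesgue measure and keep $\lambda_t=\lambda$ fixed. After substituting $\xi=\sqrt\lambda z$, the first two terms of (4) add up to the logarithm of the left side of (3), with $A=\sqrt\lambda K$. Hence

$$\alpha\cdot\text{Regret}\le\sqrt\lambda\,\mathrm w(K)+\frac{\alpha^2V}{2\lambda}.$$

Take $\lambda^{3/2}=\alpha^2V/\mathrm w(K)$.

For portfolios, play uniformly in the first period, which costs at most $\log n$. Afterwards use $V=4Q/r^2$ and $\mathrm w(\Delta_n)^2\le2\log n$. □

**Remark (recovering (2)).** Put $\alpha=b/a^2$ in Corollary 2. Apply $1+XY\le(1+X)e^Y$ with $X=b(5R^2+4Q)$ and $Y=\alpha D^2/n$. The regret is $O((a^2n/b)\log(2+bQ+bR^2)+D^2)$.

To replace the $2$ by $1$, begin with $\nu$ a point mass at $0$ and $\lambda_t=\alpha$. By (4), this stage has regret at most $\frac12(D^2+\sum_t\varepsilon_t^2)$. Restart with the parameters of Theorem 1 as soon as $b(R^2+\sum_{s<t}\|v_s-v_{s-1}\|^2)>1$. The first stage costs $O(D^2+a^2\min\{1/b,Q+R^2\})$, and the second occurs only if $b(Q+R^2)>1/4$.

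## 3 The Exact Dependence on Market Variability

### 3.1 Preliminaries

In this section $\varepsilon_t=\|r_t-m_t\|_\infty$. Let $i_t$ be an asset with $m_t(i_t)=1$. We write $\mathbf 1_i$ and $\mathbf 1_G$ for indicator vectors, and put $\sigma=\rho/n$.

Let $X=\Delta_n$ if $\rho=r$, and $X=\{x\in\Delta_n:x\ge\sigma\mathbf 1\}$ otherwise. It suffices to compete with points $u\in X$. Indeed, in the second case, replacing $x^*$ by $(1-\rho)x^*+\sigma\mathbf 1$ retains a fraction $(1-\rho)^T\ge1/e$ of its wealth. In both cases,

$$0<v\cdot(x+\sigma\mathbf 1)\le2\,v\cdot x\qquad\text{for }x\in X\text{ and admissible }v. \tag{5}$$

Fix a mesh $\zeta\in(0,1]$. For $S\subseteq[n]$ and values $c_i$ in the grid $\{\sigma e^{\zeta j}:j=0,1,\dots\}$, define the *cell*

$$C(S,c)=\{x\in X:\ c_i\le x(i)+\sigma\le e^\zeta c_i\text{ for all }i\in S\}.$$

For each $S$ these cells cover $X$, and a nonempty cell has $\sum_ic_i\le2$. We will run one learner per nonempty cell, give the learners equal capital, and never move money between them. Our wealth factor is then the average of theirs.

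The learners use optimistic mirror descent. Its standard guarantee [CYL+12, RS13] is proved in Appendix A.

**Lemma 6.** *Let $\psi$ be differentiable and $1$-strongly convex for a norm $\|\cdot\|$ on a compact convex set $C$, with Bregman divergence $D_\psi$. For $y\in C$, let $x$ and $y^+$ minimize $\eta\hat g\cdot x'+D_\psi(x',y)$ and $\eta g\cdot x'+D_\psi(x',y)$ respectively over $x'\in C$. Suppose $\|g-\hat g\|_*\le A+L\|x-y\|$ and $2\eta^2L^2\le1$. Then for all $u\in C$,*

$$g\cdot(x-u)\le\frac{D_\psi(u,y)-D_\psi(u,y^+)}\eta+\eta A^2 .$$

### 3.2 The upper bounds

*Proof.* **[Theorem 4, upper bound for $E\ge n$]** Take $S=[n]$ and $\zeta=\min\{1,\sqrt{n/E}\}$. Set $\eta=\zeta^2/128$ and $\gamma=64\eta\le\frac12$. In a given cell use the norm $\|h\|^2=\sum_i(h(i)/c_i)^2$ and $\psi=\frac12\|\cdot\|^2$.

The learner starts from any point $y$ of the cell. In each period it takes the step of Lemma 6 with

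$$\hat g=-\frac{m_t}{m_t\cdot y},\qquad g=-\frac{r_t}{r_t\cdot x},$$

and then replaces $y$ by $y^+$. Write $\hat w=m_t\cdot x$ and $w=r_t\cdot x$. The learner invests in $x$ if $\hat w\ge\frac14$, and in $(1-\gamma)x+\gamma\mathbf 1_{i_t}$ otherwise.

The dual norm satisfies $\|v\|_*\le\sum_ic_i|v(i)|$. By (5), $\|v/(v\cdot x')\|_*\le2$ for admissible $v$ and any $x'$ in the cell. Hence

$$\Big\|\frac{m_t}{\hat w}-\frac{m_t}{m_t\cdot y}\Big\|_*=\Big\|\frac{m_t}{m_t\cdot y}\Big\|_*\frac{|m_t\cdot(x-y)|}{\hat w}\le4\|x-y\|.$$

The vector

$$\frac{r_t}w-\frac{m_t}{\hat w}=\frac{r_t-m_t}{\hat w}+\frac{r_t}w\cdot\frac{\hat w-w}{\hat w}$$

has dual norm at most $A=\min\{4,4\varepsilon_t/\hat w\}$. So Lemma 6 applies with $L=4$. Apart from the telescoping term, the regret of a period against a point $u$ of the cell is bounded as follows.

1. If $\hat w\ge\frac14$, it is at most $\eta A^2\le256\eta\varepsilon_t^2$.
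2. If $\hat w<\frac14$ and $\varepsilon_t\le\frac14$, then $w\le\frac12$ and $r_t(i_t)\ge\frac34$. The shift toward $i_t$ gains at least $\log(1+\gamma/2)\ge16\eta\ge\eta A^2$, so the contribution is at most $0$.
3. If $\hat w<\frac14$ and $\varepsilon_t>\frac14$, the shift loses at most $-\log(1-\gamma)\le128\eta$. The contribution is at most $144\eta\le2304\eta\varepsilon_t^2$.

Within the cell $D_\psi\le\frac n2(e^\zeta-1)^2\le2n\zeta^2$. The learner's regret against its cell is therefore at most $256n+18\zeta^2E\le274n$. Lemma 7 below counts the cells, and gives

$$\text{Regret}\le(n-1)\log(\Lambda/\zeta)+O(n). \tag{6}$$

This holds for every $E$, and for $E\ge n$ it is the claimed bound. □

**Lemma 7.** *For $1\le d\le n$, at most $(15\Lambda n/(d\zeta))^d$ vectors of $d$ grid values have sum at most $2$. The number of nonempty cells with $S=[n]$ is at most $\bar N=n(4n+2)(30\Lambda/\zeta)^{n-1}$.*

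*Proof.* Each such vector has $\exp(d(2-\sum_ic_i))\ge1$. Their number is therefore at most $e^{2d}\big(\sum_{j\ge0}\exp(-d\sigma e^{\zeta j})\big)^d$. The inner sum is at most

$$1+\frac1\zeta\int_{d\sigma}^\infty\frac{e^{-y}}y\,dy\le\frac2\zeta\log\frac e{d\sigma}=\frac2\zeta\Big(\Lambda+\log\frac nd\Big)\le\frac{2\Lambda n}{\zeta d}.$$

Since $2e^2<15$, the first claim follows.

A nonempty cell contains a point with $x(j)\ge1/n$ for some $j$. Fix $j$, and fix the values $c_i$ for $i\ne j$, which can be done in at most $(30\Lambda/\zeta)^{n-1}$ ways. The coordinates sum to one, so $x(j)+\sigma$ is confined to a subinterval of $[1/n,\infty)$ of length at most $2(e^\zeta-1)\le4\zeta$. Its logarithm is confined to an interval of length $4n\zeta$. This leaves at most $4n+2$ choices of $c_j$. □

*Proof.* **[Theorem 4, upper bound for $E\le n$]** Let $k=\lceil64E\rceil$. If $k>n$, then (6) suffices. Otherwise use all cells with $|S|=k$ and $\zeta=1$. By Lemma 7 their number is at most $\binom nk(15\Lambda n/k)^k$, whose logarithm is $O(E\log(2n\Lambda/E))$.

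Call a period a *shock* if $\varepsilon_t>\frac18$, and *calm* otherwise. There are at most $k$ shocks. Let $\varphi(w)=-\log w$ for $w\ge\frac18$, continued to the left by its tangent line. Then $\varphi$ is convex and decreasing, $\varphi\le-\log$, $|\varphi'|\le8$, and $\varphi'$ is $64$-Lipschitz.

In each cell use $\psi(x)=2\sum_i(x(i)+\frac1n)\log(x(i)+\frac1n)$. On $\Delta_n$ this function is $1$-strongly convex for $\|\cdot\|_1$, and it varies by at most $4\log n$. Start at its minimizer over the cell, so that initially $D_\psi(u,y)\le4\log n$.

Take the step of Lemma 6 with $\eta=1/100$, $\hat g=\varphi'(m_t\cdot y)m_t$ and $g=\varphi'(r_t\cdot x)r_t$, but leave $y$ unchanged after a shock. Invest in $z=x$ if $m_t\cdot x\ge\frac14$, and in $z=\frac12(x+\mathbf 1_{i_t})$ otherwise.

In a calm period, $-\log(r_t\cdot z)\le\varphi(r_t\cdot x)$. In the first case this holds because $r_t\cdot x\ge\frac18$, and in the second because $r_t\cdot x<\frac38<\frac7{16}\le r_t\cdot z$. Moreover $\|g-\hat g\|_\infty\le72\varepsilon_t+64\|x-y\|_1$. By Lemma 6, the regret over calm periods against any $u$ in the cell is at most $400\log n+52E$.

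In a shock, (5) and the definition of the cell give

$$r_t\cdot z\ge\tfrac14\,r_t\cdot(x+\sigma\mathbf 1)\ge\frac1{4e}\sum_{i\in S}r_t(i)u(i).$$

Now fix $u\in X$, and for each $S$ choose a cell containing $u$. The wealth factors of the chosen learners add up to at least

$$e^{-O(E+\log n)}\prod_{t\text{ calm}}(r_t\cdot u)\cdot\sum_{|S|=k}\ \prod_{t\text{ shock}}\ \sum_{i\in S}r_t(i)u(i).$$

Every monomial in the expansion of $\prod_{t\text{ shock}}(r_t\cdot u)$ involves at most $k$ assets, so it occurs for some $S$. The display is thus at least $e^{-O(E+\log n)}\prod_t(r_t\cdot u)$. Divide by the number of cells, and note that $\log n\le E\log(en/E)$ for $1\le E\le n$. □

### 3.3 The lower bounds

*Proof.* **[Theorem 4, lower bounds]** We apply Lemma 8 below with $r'=\max\{r,T^{-1/6}\}\le n^{-2}$ in place of $r$, and with $kp\le E$. Its sequence has length at most $4E^2\sqrt T\le T$, and we pad it with all-ones vectors. Checking the two possible values of $r'$ gives

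$$\log\frac1{nr'}\ge\frac12\log\frac1{r'}\ge\frac\Lambda{24}.$$

For $E\ge n$, take $k=n-1$, $q=1$ and $p=\lfloor E/(n-1)\rfloor\ge E/(2n)$. This gives the first bound.

For $E\le n$, take $k=\min\{\lfloor E\rfloor,n-1\}\ge E/2$, $p=1$ and $q=\lfloor(n-1)/k\rfloor\ge n/(4E)$. The regret is at least $k(\log(n\Lambda/E)-O(1))$. This suffices unless $n\Lambda/E$ is below an absolute constant.

In that remaining case $n$ is bounded, because $\Lambda\ge2\log n$, so a constant lower bound is enough. Some asset $i$ has (expected) first-period weight at most $\frac12$. The single return vector $r\mathbf 1+(1-r)\mathbf 1_i$ then forces regret $\log(8/5)$. □

**Lemma 8.** *Let $0<r<1/n$. Let $k,p,q$ be positive integers with $kq\le n-1$ and $\min\{p,q\}=1$. For every algorithm there is an admissible sequence of length at most $4kp^2/r^3$, with $\sum_t\|r_t-\mathbf 1\|_\infty^2\le kp$, on which*

$$\text{Regret}\ge k\log\Big(e^{-3}q\sqrt p\,\log\frac1{nr}\Big).$$

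*Proof.* Choose $k$ disjoint groups of $q$ assets, none containing asset $n$. Let $\delta=1/\lceil2p/r^2\rceil$. The market runs one phase per group. In the phase of group $G$, each return is the *quiet* vector $v_0$ or a *crash* vector $v_i$:

$$v_0=\mathbf 1-\delta(1-r)\mathbf 1_G,\qquad v_i=r\mathbf 1+(1-r)\mathbf 1_i\quad(i\in G).$$

The phase ends at its $p$-th crash.

Every portfolio $x$ satisfies

$$v_0\cdot x+\delta\sum_{i\in G}v_i\cdot x=1+\delta qr .$$

Dividing by $1+\delta qr$ turns the terms on the left into probabilities for the next return. Every strategy thus defines a law on sequences. The probability of a sequence is the strategy's wealth times a factor that does not depend on the strategy. Write $P$ for the law of the algorithm and $P_u$ for the law of the CRP $u$.

Let $\mathcal F$ be a finite family of sequences that end with the last crash of phase $k$. None is a prefix of another, so $\sum_{s\in\mathcal F}P(s)\le1$. Therefore

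$$\max_{s\in\mathcal F}\text{Regret}(s)=\max_{s\in\mathcal F}\log\frac{\max_uP_u(s)}{P(s)}\ge\log\sum_{s\in\mathcal F}\max_uP_u(s). \tag{7}$$

By Jensen's inequality, the same lower bound holds for the expected regret of a randomized algorithm.

Let $\mathcal F$ consist of the sequences in which each phase uses a single crash vector $v_i$ and has a number $N$ of quiet periods with

$$\frac{pk}\delta\le N\le\frac p{qr\delta}.$$

A phase has length at most $p+p/(r\delta)\le4p^2/r^3$. It contributes at most $p(1-r)^2+p\delta/r\le p$ to the sum of squared errors.

For such a phase set $y=p/(\delta N)\in[qr,1/k]$. Let $u$ put weight $(y-r)/(1-r)\le1/k$ on asset $i$, and nothing on the rest of its group. We can do this for all phases at once, with the remaining weight on asset $n$. The phase contributes to $P_u$ the factor

$$\frac{(\delta y)^p\,(1-\delta(y-r))^N}{(1+\delta qr)^{N+p}}\ge\Big(\frac pN\Big)^pe^{-p-\delta N(q-1)r-\delta py-\delta pqr}\ge\Big(\frac pN\Big)^pe^{-p-2}.$$

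The first inequality uses $1-s\ge e^{-s-s^2}$ on $[0,\frac12]$. The second uses $2\delta p\le1$ and $\delta N(q-1)r\le p(q-1)/q\le1$.

For each $N$ there are $q\binom{N+p-1}{p-1}\ge qN^{p-1}/(p-1)!$ possible phases. Since $p!\le e\sqrt p\,(p/e)^p$, the factors of all possible phases for one group sum to at least

$$e^{-3}q\sqrt p\sum_N\frac1N\ge e^{-3}q\sqrt p\,\log\frac1{kqr}.$$

The last step uses that $pk/\delta$ is an integer. The sum in (7) is at least the $k$-th power of this quantity, and $kq\le n$. □

## 4 Implications for Geometric Brownian Motion with Crashes

Divide a year into $T$ periods. Under geometric Brownian motion, the log-return $\ell_t(i)$ has law $\mathcal N(d_i/T,s_i^2/T)$, where $d_i$ is the log-drift and $s_i$ the volatility. Correlations between stocks may be arbitrary. Let an adversary overwrite up to $J$ return vectors with arbitrary nonzero, nonnegative vectors. A single zero return makes the bound of [HK15] infinite.

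**Corollary 9.** *Let $E=1+J+2(\|s\|^2+\|d\|^2/T)/\delta$. With probability at least $1-\delta$, the algorithm of Theorem 4 with $m_t=\mathbf 1$ and $r=0$ has regret $O(E\log(n\log(3T)))$.*

*Proof.* In an untouched period, the normalized returns satisfy $0\le1-r_t(i)\le\max_j\ell_t(j)-\ell_t(i)\le\sqrt2\|\ell_t\|$. An overwritten period has error at most $1$. Since $\mathbf E\sum_t\|\ell_t\|^2=\|s\|^2+\|d\|^2/T$, Markov's inequality shows that $E$ bounds the total squared error with probability at least $1-\delta$. Both upper bounds of Theorem 4 are $O(E\log(n\Lambda))$. □

## 5 Efficient Implementation

As in [HK15], we treat the solution of a convex program over the decision set as a polynomial-time step.

### 5.1 Sampling

The density of $\pi_t$ is proportional to $e^{-U}$, with $U$ convex. One convex program evaluates $U$, and one finds its minimizer $z^*$.

The set $\{U\le U(z^*)+n\}$ lies between two balls about $z^*$ whose radii have ratio $O(1+D\sqrt{\lambda_t})$. The inner ball comes from the Lipschitz gradient. The outer ball comes from strong convexity for the Gaussian prior, and from $U(z)\ge U(z^*)+\frac{\lambda_t}2\mathrm{dist}(z,K)^2$ for the flat prior.

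Lovász and Vempala [LV06] sample such a density within total variation $\delta'$. The number of evaluations is polynomial in $n$, $1/\delta'$ and the logarithm of this ratio. We estimate $x_t$ by averaging $x_t(z)$ over independent samples. By Hoeffding's inequality, any inverse-polynomial accuracy is reached in polynomial time, with failure probability $\delta/(t+1)^2$. Estimation errors do not propagate, because $\pi_t$ and $x_t(z)$ do not depend on earlier plays.

For $G$-Lipschitz costs, accuracy $1/(\alpha G(t+1)^2)$ adds at most $1/\alpha$ to the regret. In Theorem 1, round $t$ then solves a number of programs polynomial in $n$, $t$, $\alpha D(G+B)$ and $\log(1/\delta)$.

For portfolios, let $\gamma_t=(t+1)^{-2}$ and compute $\hat x_t\in\Delta_n$ with $\|\hat x_t-x_t\|_\infty\le\gamma_t/n$. Play $(1-\gamma_t)\hat x_t+\gamma_t\mathbf 1/n$, which dominates $(1-\gamma_t)x_t$ in every coordinate. With probability at least $1-\delta$, this adds at most $\log2$ to the regret. In Corollary 2, the time per period is polynomial in $n$, $t$, $\log(1/r)$ and $\log(1/\delta)$.

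### 5.2 A deterministic algorithm

For portfolios we can avoid sampling, at the cost of a larger constant. We adapt the volumetric regularizer of [JOG22], building it from differences of consecutive returns. Let $r_0=\mathbf 1$ and $c=1024$, and define

$$p_s=\frac{r_s}{r_s\cdot x_s},\qquad q_s=\frac{r_{s-1}}{r_{s-1}\cdot x_s},\qquad M_t(x)=I+\sum_{s=1}^t\frac{(p_s-q_s)(p_s-q_s)^\top}{((p_s+q_s)\cdot x)^2},$$

$$U_t(x)=-\sum_{s=0}^t\log(r_s\cdot x)-c\sum_i\log\Big(x(i)+\frac rn\Big),\qquad F_t=U_t+c\log\det M_t .$$

**Algorithm Volumetric-FTL.** In period $t$, play $x_t=\arg\min_{x\in\Delta_n}\{F_{t-1}(x)-\log(r_{t-1}\cdot x)\}$.

This is a single convex program. Indeed, by the Cauchy–Binet formula, $\det M_t$ is a nonnegative combination of products of the log-convex functions $((p_s+q_s)\cdot x)^{-2}$. So $\log\det M_t$ is convex.

**Theorem 10.** *Volumetric-FTL has regret $O(n\log((2+Q)/r))$.*

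*Proof.* We show that every $x\in\Delta_n$ satisfies

$$F_t(x)\ge F_{t-1}(x_t)+f_t(x_t). \tag{8}$$

Let $H=\nabla^2U_t(x_t)$, $h=\|x-x_t\|_H$ and $\beta=\|p_t-q_t\|_{H^{-1}}$, where $\|v\|_H^2=v^\top Hv$. The barrier term of $U_t$ gives $\|p_t\|_{H^{-1}}\le c^{-1/2}\,p_t\cdot(x_t+\frac rn\mathbf 1)\le\frac1{16}$, and likewise for $q_t$. So $\beta\le\frac18$.

The function $U_t$ is self-concordant. By [Nes04, Theorem 4.1.7], $U_t(x)$ exceeds the linearization of $U_t$ at $x_t$ by at least $h-\log(1+h)\ge h^2/(2+2h)$. We combine this with the convexity of $\log\det M_{t-1}$ and the optimality condition $(\nabla F_{t-1}(x_t)-q_t)\cdot(x-x_t)\ge0$:

$$F_t(x)-F_{t-1}(x_t)-f_t(x_t)\ge-\beta h+\frac{h^2}{2+2h}+c\log\frac{\det M_t(x)}{\det M_{t-1}(x)}.$$

The last term is nonnegative. If $h\ge3\beta$, so is the sum of the first two.

Suppose $h<3\beta\le\frac38$. Then every affine form occurring in $U_t$ changes by a factor in $[\frac12,\frac32]$ between $x_t$ and $x$. Since $(p-q)(p-q)^\top\preceq2pp^\top+2qq^\top$, we have

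$$M_{t-1}(x)\preceq4\nabla^2U_t(x)\preceq16H,\qquad(p_t+q_t)\cdot x\le3 .$$

The last term is therefore at least $c\log(1+\beta^2/144)\ge3\beta^2\ge\beta h$. This proves (8).

By (8), $\sum_tf_t(x_t)\le\min F_T-\min F_0$. Evaluating $F_T$ at the best CRP $u$ gives

$$\text{Regret}\le cn\log(1+1/r)+c\log\det M_T(u).$$

Finally, $\|p_s-q_s\|\le2\sqrt n\,\|r_s-r_{s-1}\|_\infty/r^2$ and $(p_s+q_s)\cdot u\ge2r$. Bounding the determinant by the trace gives $\log\det M_T(u)\le n\log(1+(1+4Q)/r^6)$. □

### 5.3 Doubly logarithmic dependence in polynomial time

The algorithms of Section 3 may use exponentially many cells. Still, regret

$$(n-1)\log\Lambda+O(n^2\log(n+E))$$

is attainable in time polynomial in $n$ and $T$.

If $\bar N\le T$, list the cells as in Lemma 7 and use (6). Otherwise $\log T<n\log\Lambda+O(n\log(n+E))$. Since $n\log\Lambda\le\Lambda/2+n\log(2n)$ and $\Lambda\le2+\log T$, this forces $\log T=O(n\log(n+E))$. In that case use the polynomial-time algorithm of [JOG22], whose regret is $O(n\log(T+n))$.

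## 6 Conclusions

Regret logarithmic in the variation can be attained efficiently, with a leading factor that involves only the dimension and the exp-concavity. For portfolios this reduces the dependence on $1/r$ from polynomial to logarithmic. The optimal dependence is doubly logarithmic, with coefficient exactly $n-1$ once the variation is large.

**Open questions:** We have not attained the bound of Theorem 4 in polynomial time. Our efficient algorithms pay either $\log(1/r)$ in place of $\log\log(1/r)$, or an extra factor of $n$ on the variation term. Is such a loss necessary? Their time per period also grows with $t$, unlike that of the faster variant in [HK15]. Can it be made independent of $t$?

## A Proof of the Mirror Descent Lemma

*Proof.* **[Lemma 6]** The optimality conditions for $y^+$ and $x$ give

$$\eta g\cdot(y^+-u)\le D_\psi(u,y)-D_\psi(u,y^+)-D_\psi(y^+,y),$$

$$\eta\hat g\cdot(x-y^+)\le D_\psi(y^+,y)-D_\psi(y^+,x)-D_\psi(x,y).$$

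Young's inequality and strong convexity give

$$\eta(g-\hat g)\cdot(x-y^+)\le\tfrac{\eta^2}2\|g-\hat g\|_*^2+D_\psi(y^+,x).$$

By hypothesis,

$$\tfrac{\eta^2}2\|g-\hat g\|_*^2\le\eta^2A^2+\eta^2L^2\|x-y\|^2\le\eta^2A^2+D_\psi(x,y).$$

Add the first three inequalities, apply the fourth, and divide by $\eta$. □
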